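# Linear Hawkes processes started in the infinite past: uniqueness and classification without stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Hawkes process that has been running for ever is usually modelled, and simulated, by its stationary version. This work asks whether the intensity equation forces that choice. We consider all locally finite point processes on the real line with intensity $\nu+\sum_n Z_n h(t-T_n)$, where $\nu\ge0$ is constant, $h\ge0$ is locally integrable and the marks $Z_n\ge0$ have mean one. No stationarity or moment condition is imposed on the process.

Let $m=\int h$. If $m>1$, no nonempty process exists. If $m=1$, every such process is stationary. If $m<1$ and the equation $\int e^{\beta t}h(t)\,dt=1$ has no root, as for every heavy-tailed $h$, the stationary process is the only one. If $m<1$ and a root exists, the solutions are exactly the mixtures of a one-parameter family, obtained by adding to the stationary process a cascade without ancestors. This last statement requires either $E[Z\log^+Z]<\infty$ or an exponential moment of $h$ beyond the root, and an example shows that it can fail otherwise. The subcritical classification is thus complete for unmarked processes and for the ETAS model of seismology.

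## 1 The problem

Consider a marked point process $N=\{(T_n,Z_n)\}$ on the real line, with natural filtration $\{\mathcal F_t\}$. Each event receives a mark $Z\ge0$ of law $Q$, independently of the past, and events occur with the stochastic intensity

$$\lambda(t)=\nu+\sum_{T_n<t}Z_n\,h(t-T_n).\tag{1}$$

This is the linear Hawkes process with fertility rate $z\,h(t)$. The choice $Z\equiv1$ gives the model of [12]. Pareto marks and a power-law $h$ give the ETAS model of earthquake occurrence [21].

One solution of (1) is obtained by branching [13]. A *cluster* $N_0$ starts from an ancestor at time $0$. Every event $(t,z)$ has children that form a Poisson process of intensity $z\,h(\cdot-t)$, and all marks are independent with law $Q$. We count the ancestor as a point of $N_0$, and write $T_E$ for the extinction time, that is, the time of the last point. In the subcritical case, independent clusters attached to a Poisson process of rate $\nu$ form a stationary solution. Its law is denoted by $P_0$.

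This is the law that simulation algorithms aim at. Møller and Rasmussen [20] sample it exactly under a light-tail condition. The paper [23], from which the present work starts, treats subexponential $h$ by discarding the ancestors born before a time $-a$. It motivates the stationary model by phenomena whose origin lies infinitely far back.

Equation (1), however, does not say that every event descends from an ancestor: the chain of parents of an event might go back for ever. One may therefore ask whether a process that has always obeyed (1) must have law $P_0$, and what else it can be.

**Definition 1 (Eternal process).** An *eternal process* is a marked point process on $\mathbb R$, with distinct event times and finitely many of them in each bounded interval, such that $\lambda$ is almost surely locally integrable and

$$E\sum_n X(T_n,Z_n)=E\iint X(t,z)\,\lambda(t)\,Q(dz)\,dt$$

for every predictable $X\ge0$.

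The classical results do not answer the question. Uniqueness is known among *stationary* processes of *finite mean intensity* [13, 5]. The stability theorems of [5, 7, 11] fix a past and let time tend to $+\infty$, so they do not describe what can enter from $-\infty$. In the critical case, [6, 17, 22] study stationary solutions, with infinite mean in [22].

The analogous question has been studied for several Markovian systems: independent particles [19], superprocesses with finite first moments [10], the Galton–Watson process [1] and branching Brownian motion [4, 8]. We borrow from this literature the plan of conditioning on the remote past and then solving a convolution equation. The difficulty here is that the conditional mean, which would satisfy that equation, can be infinite (Remark 2), while $h$ has no regularity. The main new step is to show that the *logarithm of the conditional Laplace functional* satisfies the linear equation exactly (Proposition 6).

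The following conditions hold throughout.

**H1** The rate $\nu\ge0$ is constant. The function $h\ge0$ vanishes on $(-\infty,0]$ and is locally integrable, and $m=\int h\in(0,\infty]$.

**H2** The marks have finite mean, normalized so that $E[Z]=1$.

For $m\le1$ put

$$\hat h(\theta)=\int_0^\infty e^{\theta t}h(t)\,dt,\qquad \gamma=\sup\{\theta:\hat h(\theta)<\infty\},$$

with $\hat h(\infty)=\infty$. The equation $\hat h(\beta)=1$ has at most one root, the *Malthusian parameter*, and it has one if and only if $\hat h(\gamma)\ge1$. A heavy-tailed $h$, in particular a subexponential one, has $\gamma=0$ and $\hat h(\gamma)=m$.

Our results are as follows.

| Case | Eternal processes | Proved in |
|---|---|---|
| $m>1$ | none if $\nu>0$, only the empty one if $\nu=0$ | Proposition 4 |
| $m=1$ | all are stationary | Theorem 7 |
| $m<1$, $\hat h(\gamma)<1$ | only $P_0$ | Theorem 7 |
| $m<1$, $\hat h(\gamma)>1$ | the mixtures of a family $(P_c)_{c\ge0}$ | Theorem 12 |
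| $m<1$, $\hat h(\gamma)=1$, $E[Z\log^+Z]<\infty$ | the mixtures of a family $(P_c)_{c\ge0}$ | Theorem 12 |

Thus heavy tails, which make simulation harder, guarantee uniqueness.

In the remaining case, where $m<1$, $\hat h(\gamma)=1$ and $E[Z\log^+Z]=\infty$, we do not obtain a full classification. Proposition 13 shows that uniqueness can hold there. We do not discuss when critical processes exist, nor fertility rates $h(t,z)$ that are not products.

We shall use the following form of Deny's theorem ([9], see also [18]).

**Lemma 1 (Deny).** *Let $m\le1$, and let $\ell\ge0$ be locally integrable on $\mathbb R$ with $\ell(b)=\int_0^\infty h(a)\ell(b+a)\,da$ for almost every $b$. If the Malthusian parameter $\beta$ exists, then $\ell(b)=ce^{\beta b}$ a.e. for some $c\ge0$. Otherwise $\ell=0$ a.e.*

## 2 The remote past; the supercritical case

For measurable $f:\mathbb R\times\mathbb R_+\to[0,\infty]$ write

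$$N(f)=\sum_nf(T_n,Z_n),\qquad \theta_af(t,z)=f(t+a,z),\qquad \bar f(t)=E f(t,Z),$$

$$u_f(t)=1-Ee^{-N_0(\theta_tf)},\qquad U_f(t)=E\,N_0(\theta_tf).$$

Then $u_{\theta_af}(t)=u_f(t+a)$, $u_f\le\min(1,U_f)$ and $u_{f+f'}\le u_f+u_{f'}$. Indicators of intervals always refer to the time variable.

Let $\mathcal C$ be the class of $f\ge0$ that vanish for large $|t|$, are bounded by a multiple of $1+z$, and are continuous outside finitely many lines $t=\text{const}$. The Laplace functional on $\mathcal C$ determines the law of a marked point process.

Put

$$\mathsf Hu(t)=\int_0^\infty h(a)u(t+a)\,da,\qquad \psi(x)=1-Ee^{-xZ}=x\,(1-v(x)).$$

The function $\psi$ is increasing and concave. Hence $v$ is nondecreasing, with values in $[0,1)$ and $v(0+)=0$. Writing $v(x)=E[Z(1-(1-e^{-xZ})/(xZ))]$ gives

$$e^{-1}E[Z;\,Z\ge1/x]\le v(x)\le E[Z\min(1,xZ)].\tag{2}$$

In particular, $\int_0^1v(x)\,dx/x$ is finite if and only if $E[Z\log^+Z]$ is finite.

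Decomposing a cluster at its first generation gives

$$u_f(t)=1-E\exp\{-f(t,Z)-Z\,\mathsf Hu_f(t)\}.\tag{3}$$

Thus $u_f\ge\psi(\mathsf Hu_f)$, with equality at the times where $f$ vanishes.

For an eternal process, the events up to time $s$ act on the future through

$$g_s(t)=\sum_{T_n\le s}Z_nh(t-T_n),\qquad t>s.$$

For every bounded interval $I$, the integral $\int_Ig_s$ is the remainder of a series whose sum is at most $\int_I\lambda$. Therefore

$$\int_Ig_s(t)\,dt\to0\quad\text{a.s. as }s\to-\infty.\tag{4}$$

The quantity of interest is

$$Y_s(f)=\int_s^\infty g_s(t)\,u_f(t)\,dt.$$

**Lemma 2.** *Let $N$ be eternal. Given $\mathcal F_s$, its restriction to $(s,\infty)$ has the law of a superposition of independent clusters started at the points of a Poisson process of intensity $\nu+g_s$ on $(s,\infty)$. Hence, for all measurable $f\ge0$,*

$$E\big[e^{-N(f1_{(s,\infty)})}\,\big|\,\mathcal F_s\big]=\exp\Big\{-\nu\int_s^\infty u_f-Y_s(f)\Big\}.\tag{5}$$

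*Conversely, a locally finite marked point process that satisfies (5) for all $s$ and all $f\in\mathcal C$ is eternal.*

*Proof.* The superposition is locally finite, because $g_s$ and $\sum_kh^{*k}$ are locally integrable. It has the intensity kernel $\lambda(t)Q(dz)$, by the usual cluster representation [13]. The intensity kernel determines the conditional law given the past [15]. Formula (5) is then the exponential formula for Poisson processes.

For the converse, the left side of (5) is positive. Taking $f=1_{(s,b]}$ shows that $g_s$ is integrable on $(s,b]$. By (5), the conditional law after $s$ is that of the superposition, so $N$ has the required intensity on $(s,\infty)$. Now let $s\to-\infty$. ∎

Write $\mathcal F_{-\infty}=\bigcap_s\mathcal F_s$, and set $L(f)=\limsup_{n\to\infty}Y_{-n}(f)$, with $n$ running through the integers.

**Lemma 3.** *Let $N$ be eternal and $f\in\mathcal C$. Then $\nu\int u_f<\infty$ (with $0\cdot\infty=0$), $Y_{-n}(f)\to L(f)<\infty$ almost surely, and*

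$$E\big[e^{-N(f)}\,\big|\,\mathcal F_{-\infty}\big]=\exp\Big\{-\nu\int_{\mathbb R}u_f-L(f)\Big\}.\tag{6}$$

*Proof.* Apply the backward martingale theorem to (5). The limit is positive because $N(f)<\infty$. ∎

The first term in the exponent accounts for the descendants of ancestors, and $L$ accounts for everything else. The problem is to find the possible functionals $L$. The supercritical case can be settled at once.

**Proposition 4.** *If $m>1$ and $N$ is eternal, then $\nu=0$ and $N$ is almost surely empty.*

*Proof.* Choose $0<\delta<A$ with $m_0=\int_\delta^Ah>1$. Let $q$ be the positive fixed point of $x\mapsto\psi(m_0x)$, so that $\psi(m_0x)>x$ on $(0,q)$. Take $f=\varepsilon1_{[0,A]}$, with $\varepsilon>0$ so small that $\eta=1-e^{-\varepsilon}\le q$.

We have $u_f\ge\eta$ on $[0,A]$. The inequality $u_f\ge\psi(\mathsf Hu_f)$ extends this bound to $(-\infty,A]$, in steps of length $\delta$. The number $l=\liminf_{t\to-\infty}u_f(t)$ is therefore positive and satisfies $l\ge\psi(m_0l)$. Hence $l\ge q$, whatever the value of $\varepsilon$. Lemma 3 now gives $\nu=0$.

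Let $B=\limsup_n\int_{-n}^0g_{-n}$. By (4), $qB\le L(\varepsilon1_{[0,A]})$, so

$$Ee^{-qB}\ge Ee^{-\varepsilon N([0,A])}\to1\qquad(\varepsilon\to0).$$

Thus $B=0$. For any $f\in\mathcal C$, the function $u_f$ is at most $1$ and vanishes for large $t$. Using (4) again, $L(f)\le B=0$. By (6), $N$ is empty. ∎

## 3 Towards uniqueness

In this section $m\le1$ and $N$ is eternal. We first remove the marks from the local integrability of $\lambda$.

**Lemma 5.** *Let $I$ be a bounded interval and $G=\mathsf H1_I$. Then $\sum_n(1+Z_n)G(T_n)<\infty$ almost surely.*

*Proof.* We have $\sum_nZ_nG(T_n)\le\int_I\lambda<\infty$. Each mark has law $Q$ given its event time and the strict past. So the products of the factors

$$\frac{e^{-Z_nG(T_n)}}{1-\psi(G(T_n))}$$

over the successive events after time $s$ form a positive martingale of mean one. Moreover $0\le G\le1$, and $1/(1-\psi(x))\ge e^{\psi(1)x}$ on $[0,1]$. Hence

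$$E\exp\Big\{\psi(1)\sum_{T_n>s}G(T_n)-\sum_{T_n>s}Z_nG(T_n)\Big\}\le1 .$$

Fatou's lemma, as $s\to-\infty$, shows that $\sum_nG(T_n)<\infty$. ∎

**Proposition 6 (The linear equation).** *For every $f\in\mathcal C$, almost surely*

$$L(f)=\int_0^\infty h(a)\,L(\theta_af)\,da.\tag{7}$$

*Proof.* **Step 1: linearization.** Since $m\le1$, a cluster is almost surely finite. So $u_f(t)\to0$ and $\mathsf Hu_f(t)\to0$ as $t\to-\infty$. By (3), for each $\varepsilon>0$ there is $b$ such that

$$(1-\varepsilon)\mathsf Hu_f\le u_f\le\mathsf Hu_f\quad\text{on }(-\infty,-b].$$

Both functions are bounded and vanish for large $t$. By (4), Lemma 3 and Fubini's theorem,

$$\int_0^\infty h(a)\,Y_{-n}(\theta_af)\,da=\int_{-n}^\infty g_{-n}\,\mathsf Hu_f\ \longrightarrow\ L(f)\quad\text{a.s.}$$

**Step 2: bounded delays.** Fix $A>0$. The functions $\theta_af$, $0\le a\le A$, are bounded by a single $f'\in\mathcal C$, and $\sup_nY_{-n}(f')<\infty$. Almost surely, $Y_{-n}(\theta_af)\to L(\theta_af)$ for almost every $a$. Dominated convergence on $[0,A]$ and Step 1 give

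$$\int_A^\infty h(a)\,Y_{-n}(\theta_af)\,da\ \longrightarrow\ R_A:=L(f)-\int_0^Ah(a)L(\theta_af)\,da\ \ge0 .$$

It remains to show that $R_A\downarrow0$ as $A\to\infty$.

**Step 3: long delays.** Put $f_A=\int_A^\infty h(a)\,\theta_af\,da$. The function $1-e^{-x}$ is concave and vanishes at $0$, and $\int_A^\infty h\le1$. Jensen's inequality, applied to each realization of the cluster, gives

$$\int_A^\infty h(a)\,u_{\theta_af}\,da\le u_{f_A}.$$

Hence $\int_A^\infty h(a)Y_{-n}(\theta_af)\,da\le Y_{-n}(f_A)$. By (5), $Ee^{-Y_{-n}(f_A)}\ge Ee^{-N(f_A)}$ for every $n$. Therefore

$$Ee^{-R_A}\ge Ee^{-N(f_A)}.$$

For some $C$ and some bounded interval $I$, all the functions $f_A$ are at most $C(1+z)\mathsf H1_I(t)$, and they decrease to $0$. By Lemma 5 and dominated convergence, $N(f_A)\to0$ almost surely. So $R_A\downarrow0$. ∎

Combining this proposition with Deny's theorem gives the first main result.

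**Theorem 7.** *Assume H1, H2 and $m\le1$, and let $N$ be eternal.*

*(i) If there is no Malthusian parameter, then $L(f)=0$ almost surely for each $f\in\mathcal C$, and $N$ has law $P_0$. This applies whenever $m<1$ and $h$ is heavy-tailed.*

*(ii) If the Malthusian parameter $\beta$ exists, then $L(\theta_af)=e^{\beta a}L(f)$ almost surely, for each $a\in\mathbb R$ and $f\in\mathcal C$.*

*(iii) If $m=1$, then $N$ is stationary.*

*Proof.* The random function $\ell(b)=L(\theta_bf)$ is jointly measurable and almost surely locally bounded. Apply (7) to each $\theta_bf$. By Fubini's theorem, $\ell$ almost surely satisfies the hypothesis of Lemma 1. So, for almost every $b$, we have almost surely $\ell(b)=0$ in case (i) and $\ell(b)=ce^{\beta b}$ in case (ii), with $c$ random.

Since $N$ has an intensity, it almost surely has no point at a given time. Hence $N(\theta_bf)$ is continuous in probability in $b$, and by (6) so is $\ell(b)$. The identities therefore hold for every $b$. This proves (ii).

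In case (i), $m<1$ and (6) reduces to the Laplace functional of $P_0$. If $m=1$, then $\beta=0$, and (6) gives $Ee^{-N(\theta_af)}=Ee^{-N(f)}$. ∎

## 4 Towards a complete list

In this section $m<1$ and the Malthusian parameter $\beta>0$ exists. We consider two conditions:

**(A)** $E[Z\log^+Z]<\infty$;

**(B)** $\hat h(\beta'')<\infty$ for some $\beta''>\beta$, or equivalently $\hat h(\gamma)>1$.

We shall use a *comparison principle*. Let $\Phi_t(x)$ be nondecreasing and $1$-Lipschitz in $x$, as are $\psi$ and the right side of (3). Let $u_1,u_2\ge0$ be bounded and measurable. Suppose that at each $t$, either $u_1(t)\le u_2(t)$, or

$$u_1(t)\le\Phi_t(\mathsf Hu_1(t))\quad\text{and}\quad\Phi_t(\mathsf Hu_2(t))\le u_2(t).$$

Then $u_1\le u_2$, because $d=\sup(u_1-u_2)^+$ satisfies $d\le md$.

We begin with a criterion for existence. For $f\in\mathcal C$ and $b<s$ define

$$f^s(t,z)=1_{\{t\le s\}}\big[f(t,z)+z\,\mathsf H(u_f1_{(s,\infty)})(t)\big],\qquad f^{s,b}=f^s1_{(b,\infty)}\in\mathcal C .$$

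Conditioning a cluster on its points up to time $s$ shows that

$$u_{f^s}=u_f1_{(-\infty,s]},\qquad u_{f^{s,b}}\le u_{f^s},\ \text{ with equality on }(b,\infty).\tag{8}$$

Call a functional $\Lambda:\mathcal C\to[0,\infty)$ *admissible* if, for all $f\in\mathcal C$:

(a) $\Lambda(f)=\lim_n\int u_f\,dk_n$, for finite measures $k_n$ on $\mathbb R$ that do not depend on $f$;

(b) $\Lambda(\theta_af)=e^{\beta a}\Lambda(f)$ for all $a$;

(c) $\Lambda(\varepsilon f)\to0$ as $\varepsilon\to0$;

(d) $\Lambda(f^{s,b})\to\Lambda(f)$ as $b\to-\infty$, for all $s$.

**Lemma 8.** *If $\Lambda$ is admissible and $c\ge0$, there is an eternal process with*

$$Ee^{-N(f)}=\exp\Big\{-\nu\int u_f-c\Lambda(f)\Big\},\qquad f\in\mathcal C.\tag{9}$$

*Proof.* Attach clusters to a Poisson process with mean measure $ck_n$. By (a), the Laplace functionals of these processes converge to $e^{-c\Lambda}$. By (c), applied to $(1+z)1_I$, the number of points and the sum of the marks in each bounded interval $I$ are tight. The processes therefore converge in law to a locally finite $N'$, with $Ee^{-N'(f)}=e^{-c\Lambda(f)}$ for continuous $f\in\mathcal C$.

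By (b), either every time is a fixed atom of $N'$ or none is. There are at most countably many fixed atoms, so there are none. The formula thus extends to all of $\mathcal C$ by the continuous mapping theorem. Adding an independent process of law $P_0$ gives a process $N$ satisfying (9).

Apply (9) to $f^{s,b}$ and let $b\to-\infty$. By (8) and (d),

$$Ee^{-N(f)}=\exp\Big\{-\nu\int_s^\infty u_f\Big\}\,Ee^{-N(f^s)}.$$

Take $f=f_1+f_2$, where $f_1\in\mathcal C$ is carried by $(-\infty,s]$ and $f_2\in\mathcal C$ by $(s,\infty)$. Then $u_f=u_{f_2}$ on $(s,\infty)$, and $N(f^s)=N(f_1)+Y_s(f_2)$. The variables $e^{-N(f_1)}$ form a multiplicative class that generates $\mathcal F_s$, so (5) follows. By Lemma 2, $N$ is eternal. ∎

Under (A), the bound $u_f\le U_f$ can be reversed up to a constant.

**Lemma 9.** *Under (A) there is $\kappa>0$ such that $u_f\ge\kappa U_f$ for every measurable $f:\mathbb R\to[0,1]$ of the time variable alone.*

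*Proof.* Put $B=1/(1-m)$ and $U=U_f$. Then $U=f+\mathsf HU\le B$. Choose $K$ such that $1-v(x)\ge m^{Kv(x)}$ on $[0,B]$, and define

$$\Theta(x)=\kappa x\exp\Big\{K\int_0^x\frac{v(y)}y\,dy\Big\},\qquad0\le x\le B.$$

This function is finite by (A), and convex because $v$ is nondecreasing. Choose $\kappa$ so small that $\Theta'\le1/(4B)$.

For $x\le mB$, the number $y=m\Theta(x/m)$ satisfies $\Theta(x)m^{-Kv(x)}\le y\le x$. Hence $\psi(y)\ge y(1-v(x))\ge\Theta(x)$. Jensen's inequality for the probability density $h/m$ now gives

$$\psi(\mathsf H\Theta(U))\ge\psi\big(m\Theta(\mathsf HU/m)\big)\ge\Theta(\mathsf HU).$$

Since $\Theta\le1/4$, $\Theta'\le1/4$ and $1-e^{-f}\ge f/2$,

$$1-e^{-f}\big(1-\psi(\mathsf H\Theta(U))\big)\ge\Theta(\mathsf HU)+f/4\ge\Theta(U).$$

Comparison with (3) yields $u_f\ge\Theta(U)\ge\kappa U$. ∎

**Proposition 10.** *Under (A) there is an admissible $\Lambda$, positive on the indicator of some interval, such that every eternal process has $L(f)=W\Lambda(f)$ a.s. for each $f\in\mathcal C$. Here $W\ge0$ is finite and $\mathcal F_{-\infty}$-measurable, and for almost every $t$*

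$$E[\lambda(t)\mid\mathcal F_{-\infty}]=\frac\nu{1-m}+We^{-\beta t}.\tag{10}$$

*Proof.* **Step 1: construction of $\Lambda$.** Put

$$k_s(t)=1_{\{t>s\}}\int_{-\infty}^se^{-\beta y}h(t-y)\,dy,\qquad J_s(f)=\int k_su_f .$$

Then $k_s(t)\le e^{-\beta t}$, and $k_s(t)\to0$ as $s\to-\infty$. Clusters started at rate $k_s$ have total mean intensity $e^{-\beta t}1_{\{t>s\}}$, because this function solves the renewal equation $x=k_s+h*x$. So, for all measurable $f\ge0$,

$$J_s(f)\le\int k_sU_f=\int_s^\infty e^{-\beta t}\bar f(t)\,dt.\tag{11}$$

Let $f\in\mathcal C$, and let $s'<s$ lie to the left of its support. Fubini's theorem, $\hat h(\beta)=1$ and (3) give

$$J_s(f)-J_{s'}(f)=\int_{s'}^se^{-\beta t}(\mathsf Hu_f-u_f)\,dt=\int_{s'}^se^{-\beta t}\,v(\mathsf Hu_f)\,\mathsf Hu_f\,dt\ge0.\tag{12}$$

So $\Lambda(f)=\lim_{s\to-\infty}J_s(f)$ exists, and (a) holds. Property (b) follows from $J_s(\theta_af)=e^{\beta a}J_{s+a}(f)$, and (c) from (11). By Lemma 9, $\Lambda(1_I)\ge\kappa\int_Ie^{-\beta t}dt$.

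For (d), note first that $J_{s'}(f^s)\to\Lambda(f)$ as $s'\to-\infty$, by (8). If $b<s$ lies to the left of the support of $f$, subadditivity and (11) give

$$0\le J_{s'}(f^s)-J_{s'}(f^{s,b})\le\int_{-\infty}^be^{-\beta t}\,\mathsf H(u_f1_{(s,\infty)})(t)\,dt=\int_s^\infty k_b\,u_f .$$

The last term does not depend on $s'$ and tends to $0$ as $b\to-\infty$.

**Step 2: the conditional mean is finite.** Let $N$ be eternal, $I$ a bounded interval and $j\ge1$. By Lemmas 2 and 9, for large $n$,

$$E[N(I)\wedge j\mid\mathcal F_{-n}]\le\frac{\nu|I|}{1-m}+\frac{Y_{-n}(1_I)}\kappa .$$

Let $n\to\infty$ and then $j\to\infty$. It follows that $E[N(I)\mid\mathcal F_{-\infty}]<\infty$ almost surely.

**Step 3: identification of $L$.** Let $\rho(t)$ be a jointly measurable version of $E[\lambda(t)\mid\mathcal F_{-\infty}]$. By Definition 1,

$$E[N(f)\mid\mathcal F_{-\infty}]=\int\bar f\rho .$$

So $\rho$ is locally integrable, and $\rho=\nu+h*\rho$ almost everywhere. Iteration gives $\rho\ge\nu/(1-m)$. Lemma 1, applied to $\rho(-b)-\nu/(1-m)$, gives (10). Consequently

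$$E[Y_s(f)\mid\mathcal F_{-\infty}]=WJ_s(f)+\frac\nu{1-m}\int_s^\infty u_f(t)\int_{t-s}^\infty h(a)\,da\,dt .$$

This tends to $W\Lambda(f)$ as $s\to-\infty$, because $u_f\le U_f$ is integrable.

On the event $\{W\le j\}\in\mathcal F_{-\infty}$, the variable $N(f)$ is integrable. For large $n$ we have $Y_{-n}(f)\le E[N(f)\mid\mathcal F_{-n}]$, so the $Y_{-n}(f)$ are uniformly integrable on this event. Their limit $L(f)$ is $\mathcal F_{-\infty}$-measurable, hence equal to $W\Lambda(f)$. ∎

Without (A), first moments cannot be used. Their role is taken by the tail of the extinction time. Put

$$w(t)=P(T_E>-t).$$

This is $u_f$ for $f=\infty\cdot1_{(0,\infty)}$. It is positive and nondecreasing, tends to $0$ at $-\infty$, equals $1$ on $(0,\infty)$, and satisfies $w=\psi(\mathsf Hw)$ on $(-\infty,0]$.

The next result contains a limit theorem of Yaglom type. For such theorems see [16] under a logarithmic moment, and [14] for Galton–Watson processes without it.

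**Proposition 11.** *Under (B), the limit*

$$\Lambda(f)=\lim_{t\to-\infty}\frac{u_f(t)}{w(t)}$$

*exists for all $f\in\mathcal C$. It is admissible and positive on the indicator of some interval. Every eternal process has $L(f)=W\Lambda(f)$ a.s. for each $f\in\mathcal C$, with $W\ge0$ finite and $\mathcal F_{-\infty}$-measurable.*

*Proof.* Fix $\beta'\in(\beta,\beta'')$.

**Step 1: a growth bound.** We claim that

$$w(t+a)\le Ce^{\beta'a}w(t),\qquad t\in\mathbb R,\ a\ge0.\tag{13}$$

Choose $0<\delta<A$ and $t_0<0$ such that

$$\big(1-v(\mathsf Hw(t))\big)\int_\delta^Ae^{\beta'a}h(a)\,da\ge1\qquad\text{for }t\le t_0.$$

Let $y\le t_0$. The inequality $w(t)\ge w(y)e^{\beta'(t-y-A)}$ holds on $[y,y+A]$ by monotonicity. The equation for $w$ extends it to all $t\le y$, in steps of length $\delta$. Since $w(t_0)\le w\le1$ on $[t_0,\infty)$, (13) holds with $C=e^{\beta'A}/w(t_0)$.

**Step 2: local behaviour.** Let $f\in\mathcal C$ vanish for $t\le0$, so that $r=u_f/w\le1$. Let $u$ be either $w$ or $u_f$, let $t_n\to-\infty$, and put

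$$\varphi_n(b)=\frac{u(t_n+b)}{w(t_n)}\le C\max(1,e^{\beta'b}).$$

Along a subsequence, $\varphi_n$ converges weak-$*$ in $L^\infty$ on bounded intervals to some $\varphi$. Since $\hat h(\beta')<\infty$, we have $\mathsf H\varphi_n\to\mathsf H\varphi$ pointwise. By (3), $\varphi_n(b)=(1-o(1))\mathsf H\varphi_n(b)$ for each $b$. Hence $\varphi_n\to\mathsf H\varphi$ pointwise, and $\varphi=\mathsf H\varphi$ almost everywhere.

By Lemma 1 the pointwise limit is $ce^{\beta b}$, where $c=\lim\varphi_n(0)$. As the sequence $t_n$ was arbitrary,

$$\frac{w(t+b)}{w(t)}\to e^{\beta b},\qquad r(t+b)-r(t)\to0\qquad(t\to-\infty).\tag{14}$$

The second convergence is locally uniform in $b$, by the uniform convergence theorem for measurable functions [3, Theorem 1.2.1].

**Step 3: a one-sided inequality.** Consider the Markov chain that jumps from $t\le0$ to $t+a$ with density $h(a)w(t+a)/\mathsf Hw(t)$. By (13) and $w\le\mathsf Hw$, this density lies between $h(a)/(C\hat h(\beta'))$ and $Ce^{\beta'a}h(a)$.

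By the lower bound, the mean number of visits to any unit interval in $(-\infty,0]$ is at most a constant $C'$. By the upper bound, the chain started at $t\le y\le0$ first exceeds $y$ at a point of $(y,y+K]$, except with probability at most

$$\eta(K)=CC'\sum_{j\ge0}\int_{K+j}^\infty e^{\beta'a}h(a)\,da .$$

By (B), $\eta(K)\to0$ as $K\to\infty$.

Suppose now that $0\le u\le w$ and that $u=\psi(\mathsf Hu)$ on $(-\infty,y]$. Since $\psi(x)/x$ is nonincreasing, on that half-line

$$\frac uw=\frac{\psi(\mathsf Hu)}{\psi(\mathsf Hw)}\ge\frac{\mathsf Hu}{\mathsf Hw}.$$

The right side is the mean of $u/w$ after one jump. So $u/w$ is a bounded supermartingale along the chain, until the chain exceeds $y$. Optional stopping gives

$$\frac{u(t)}{w(t)}\ge(1-\eta(K))\inf_{(y,y+K]}\frac uw,\qquad t\le y.\tag{15}$$

**Step 4: the limit.** Apply (15) to $u_f$, with $y\to-\infty$ along a sequence on which $r$ tends to its upper limit. By (14),

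$$\liminf_{t\to-\infty}r(t)\ge(1-\eta(K))\limsup_{t\to-\infty}r(t).$$

Letting $K\to\infty$ shows that $\Lambda(f)$ exists. By the first part of (14), it exists for all translates of $f$, hence on all of $\mathcal C$, and (b) holds. Property (a) holds with $k_n=\delta_{-n}/w(-n)$. Taking $y=0$ in (15) gives $\Lambda(1_{(0,K]})>0$ for large $K$.

By (b), it suffices to check (c) and (d) for $f$ vanishing on $t\le0$.

For (c), fix $a>0$. Since $U_f$ is bounded, $u_{\varepsilon f}\le\varepsilon U_f\le w(-a)$ for small $\varepsilon$. Thus $u_{\varepsilon f}(t)\le w(t-a)$ for $t>0$, and by comparison for all $t$. So $\Lambda(\varepsilon f)\le e^{-\beta a}$, where $a$ is arbitrary.

For (d), apply (15) to $u_{f^{s,b}}$ with $y=b\le\min(0,s-K)$. By (8),

$$\Lambda(f)\ge\Lambda(f^{s,b})\ge(1-\eta(K))\inf_{(b,b+K]}r .$$

Let $b\to-\infty$ and then $K\to\infty$.

Finally, fix $f_0\in\mathcal C$ with $\Lambda(f_0)>0$. For $f\in\mathcal C$, the ratio $u_f/u_{f_0}$ tends to $\Lambda(f)/\Lambda(f_0)$ at $-\infty$. By (4), every eternal process has $L(f)=W\Lambda(f)$ with $W=L(f_0)/\Lambda(f_0)$. ∎

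These propositions give the second main result.

**Theorem 12.** *Assume H1, H2 and $m<1$. Suppose that the Malthusian parameter $\beta$ exists and that (A) or (B) holds. Take $\Lambda$ from Proposition 10 if (A) holds, and from Proposition 11 otherwise. Let $P_c$ be the law defined by (9).*

*(i) The laws of the eternal processes are exactly the mixtures $\int P_c\,\pi(dc)$, where $\pi$ is a probability on $[0,\infty)$. The law determines $\pi$.*

*(ii) The $P_c$ are mutually singular, and those with $c>0$ are time translates of one another. The only stationary eternal law is $P_0$.*

*(iii) Under (A), $P_c$ has mean intensity $\nu/(1-m)+ce^{-\beta t}$.*

*Proof.* Each $P_c$ is eternal by Lemma 8. So is each mixture, since Definition 1 is linear in the law. Conversely, by (6) and Proposition 10 or 11, an eternal process satisfies

$$Ee^{-N(f)}=e^{-\nu\int u_f}\,Ee^{-W\Lambda(f)}.$$

This is the mixture in which $\pi$ is the law of $W$. If $\Lambda(f)>0$, the numbers $\Lambda(\theta_af)$ cover $(0,\infty)$. The law of $N$ therefore determines the Laplace transform of $\pi$. This proves (i).

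In particular, under $P_c$ the path functional $L(f)/\Lambda(f)$ equals $c$ almost surely, so the $P_c$ are mutually singular. A translation multiplies $c$ by a factor $e^{\beta a}$, and $\delta_0$ is the only probability on $[0,\infty)$ that is invariant under these maps. This proves (ii). Statement (iii) is (10). ∎

**Remark 1.** Under $P_c$ the process is the sum of the stationary process and an independent cascade with Laplace functional $e^{-c\Lambda}$. The cascade solves (1) with $\nu=0$, so it has no ancestors. For $c>0$ it has a last point, whose law is Gumbel. Indeed, by (b), the probability that it has no point after $t$ is $\exp\{-c'e^{-\beta t}\}$. Here $0<c'<\infty$, by subadditivity and the bound $u_{j1_I}\le2u_{1_I}$, valid for every $j>0$.

**Remark 2.** If (B) holds and (A) fails, then under $P_c$, $c>0$, every interval of positive length contains an infinite mean number of points.

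To see this, suppose that one such mean is finite. By (b), all bounded intervals then have finite mean. Step 3 of Proposition 10 applies, and gives $\lim_sJ_s(f)>0$ for $f=1_{(0,K]}$ with $K$ large. By (13), $J_s(f)$ is at most a constant times $e^{-\beta s}w(s)$. So $\mathsf Hu_f(t)\ge u_f(t)\ge c_1e^{\beta t}$ near $-\infty$, with $c_1>0$. Then (12) gives $\int_{-\infty}^0v(c_1e^{\beta t})\,dt<\infty$, which by (2) is (A).

When both (A) and (B) fail, a Malthusian parameter need not produce any new process.

**Proposition 13.** *Let $h(t)=e^{-t}p_0(t)$ with $p_0(t)=2(1+t)^{-3}$ for $t>0$, so that $m<1$ and $\beta=\gamma=1$. Assume H2 and $E[Z;Z\ge x]\log x\to\infty$ as $x\to\infty$. Then $P_0$ is the only eternal law.*

*Proof.* Let $q(t)=(1-t)^{-2}$ for $t\le0$ and $q(t)=e^{-t}$ for $t>0$. Put $V(t)=De^tq(t)$ with $D\ge1$. Splitting the integral at $a=|t|/2$ gives, for $t\le-1$,

$$\mathsf HV(t)=De^t\int_0^\infty p_0(a)q(t+a)\,da\le V(t)\,(1+C_1/|t|).$$

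By (2), $|t|\,v(e^{2t})\to\infty$ as $t\to-\infty$. Also $V(t)\ge e^{2t}$ near $-\infty$. Hence $\psi(\mathsf HV)\le V$ on a half-line $(-\infty,t_0]$ that does not depend on $D$. Choose $D$ such that $V\ge1$ on $(t_0,\infty)$. By comparison, $w\le V$.

Let $N$ be eternal and let $f\in\mathcal C$ vanish for $t\le0$, so that $u_f\le V$. At most $t-T_k+1$ integers $n$ satisfy $T_k\le-n<t$. Therefore, for an integer $M\ge1$,

$$\frac1M\sum_{n=M}^{2M-1}Y_{-n}(f)\le D\sum_{T_k\le-M}Z_ke^{T_k}\int_{\max(T_k,-2M)}^\infty p_0(t-T_k)\,q(t)\min\Big(1,\frac{t-T_k+1}M\Big)dt .$$

The part $t>T_k/2$ of the integral is $O(|T_k|^{-3})$, because $q$ is integrable. The part $t\le T_k/2$ is empty unless $|T_k|<4M$. In that case it is $O(|T_k|^{-2}M^{-1})=O(|T_k|^{-3})$, because $p_0$ has finite mean.

The average is thus at most a constant times $\sum_{T_k\le-M}Z_kh(-T_k)$, and hence at most a constant times $\int_0^1g_{-M}$. By (4) it tends to $0$, so $L(f)=0$. Theorem 7(ii) extends this to all $f\in\mathcal C$, and (6) concludes the proof. ∎

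## 5 An application to seismology

In the ETAS model [21], the magnitude $M$ above the threshold is exponential with some rate $b$. The mark is $Z=e^{\alpha M}/Ee^{\alpha M}$, where we assume $0\le\alpha<b$. Then $Z$ has a moment of order larger than one, so (A) holds. We take the modified Omori function, with an optional exponential taper:

$$h(t)=\frac{K\,e^{-t/\tau}}{(\sigma+t)^p},\qquad K,\sigma,p>0,\quad0<\tau\le\infty.$$

Let $m_\infty$ be the branching ratio without the taper. It equals $K\sigma^{1-p}/(p-1)$ if $p>1$ and is infinite if $p\le1$.

**Proposition 14.** *For this model with $\nu>0$:*

*(i) if $m>1$, in particular if $\tau=\infty$ and $p\le1$, there is no eternal process;*

*(ii) if $m=1$, every eternal process is stationary;*

*(iii) if $m_\infty<1$, the only eternal law is $P_0$;*

*(iv) if $m<1\le m_\infty$, the eternal laws are the mixtures of the $P_c$, which have mean intensity $\nu/(1-m)+ce^{-\beta t}$ with $0<\beta\le1/\tau$.*

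*Proof.* When $m\le1$ we have $\gamma=1/\tau$ and $\hat h(\gamma)=m_\infty$. Apply Proposition 4 and Theorems 7 and 12. ∎

A subcritical ETAS model therefore admits aftershock sequences with no initial shock exactly when it needs the taper in order to be subcritical.

**Remark 3.** For the untapered Omori function, (iii) also has a short direct proof. Kesten's bound for subexponential densities [2, Proposition 8] gives $\sum_{k\ge1}h^{*k}(t)=O(h(t))$ as $t\to\infty$, and then $Y_s(f)\to0$ by (4). Theorem 7 needs no such bound.

We finish with the approximate sample of [23]. Let $N$ be any eternal process, and let $a$ be a positive integer. By Lemma 2, on an enlarged probability space, $N$ is the sum of two parts on $(-a,\infty)$. The first is the approximate sample $N_a$, made of the clusters of the ancestors born after $-a$. The second is made of clusters started at rate $g_{-a}$.

Fix a bounded window $I\subset(0,\infty)$ of positive length, and let $A_a$ be the event that $N_a$ and $N$ coincide on $I$.

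**Proposition 15.** *Assume H1, H2 and $m<1$. If there is no Malthusian parameter, then $P(A_a\mid\mathcal F_{-a})\to1$ almost surely. Under the hypotheses of Theorem 12, almost surely, this convergence holds if and only if $W=0$.*

*Proof.* Let $\chi(t)$ be the probability that a cluster started at $t$ meets $I$. The exponential formula gives

$$P(A_a\mid\mathcal F_{-a})=\exp\Big\{-\int_{-a}^\infty g_{-a}\,\chi\Big\}.$$

Since $u_{1_I}\le\chi\le2u_{1_I}$, this tends to $1$ if and only if $L(1_I)=0$. Without a Malthusian parameter, Theorem 7 gives $L(1_I)=0$. Under the hypotheses of Theorem 12, $L(1_I)=W\Lambda(1_I)$, and $\Lambda(1_I)>0$ by (b) and subadditivity. ∎

For a subcritical heavy-tailed fertility rate of product form, discarding the remote ancestors is thus asymptotically correct on bounded windows for every process that obeys (1). Stationarity need not be assumed, since it follows from the equation.
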